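# SMALLEST GUARANTEED UPPER TREES FOR CONVEX MULTISTAGE STOCHASTIC PROGRAMS WITH POLYTOPAL SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-stage programs, moving the probability mass of a polytope to its vertices yields an upper bound for every convex cost. For multistage programs this can fail, and we determine what replaces the vertices. We consider processes with $T$ real-valued stages and a positive density on a polytope, and finite trees that stay in this polytope and give an upper bound for all jointly convex costs. There is a unique smallest scenario set for such a tree. It has $2^T$ elements for a box, but between $2^{2^{T-35}}$ and $(T+1)^{2^T}$ elements for the worst simplex when $T\ge35$. If the polytope is described by a fixed, sufficiently large number of inequalities per stage, each reaching back $k\ge2$ stages, then the logarithm of the worst-case size has exact order $\varphi_k^T$. Here $\varphi_2$ is the golden ratio and $\varphi_k$ is the $k$-bonacci constant. For $k=1$ the order is $T^2$. For bounded polyhedral constraints and finite convex objectives, refined trees give convergent upper bounds without any recourse assumption.

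**Key words.** bounds, balayage, scenario trees, nonanticipativity, chamber complexes, multistage stochastic programs

**AMS subject classifications.** 90C15, 52B11, 90C47

## 1. Introduction

We study upper bounds for the optimal value

$$
v(P)=\inf\big\{\mathbb E_P[Q(x,\xi)]:\ x=(x_0,\dots,x_T),\ x_t=x_t(\xi^t)\big\}. \tag{1.1}
$$

Here $\xi=(\xi_1,\dots,\xi_T)$ is a real-valued process with distribution $P$, and $\xi^t=(\xi_1,\dots,\xi_t)$ is its history. A *policy* consists of measurable functions $x_t(\xi^t)$ with values in finite-dimensional spaces. A *convex cost* is a function $Q$ that is jointly convex, lower semicontinuous and bounded below. It may take the value $+\infty$, so that constraints can be included through indicator functions $\mathbb I_B$. The following assumption is in force throughout.

**Assumption A.** The support $\Xi\subset\mathbb R^T$ of $P$ is a convex polytope with nonempty interior, and $P$ has a density that is positive almost everywhere on $\Xi$.

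A *tree* $\bar P$ is a finite rooted tree of height $T$ with real values at the nonroot nodes and positive probabilities at the leaves. Siblings may carry equal values. The value $v(\bar P)$ is defined as in (1.1), with one decision per node. We call $\bar P$ an *upper tree* if

$$
v(P)\le v(\bar P)\qquad\text{for all convex costs }Q. \tag{1.2}
$$

It is *admissible* if all its scenarios lie in $\Xi$. A scenario outside $\Xi$ can make a feasible problem infeasible, as the cost $\mathbb I_\Xi(\xi)$ shows.

Maggioni and Pflug [15] obtain upper trees by balayage, that is, by sweeping mass to corners while preserving means. They allow arbitrary polyhedral cells for two stages. For more stages they use rectangles, with product weights to respect nonanticipativity. Their choice suggests a question. *What are the corners of a general polytope when the sweeping must be nonanticipative, and how many are there?* In particular, does a simplex retain its advantage of having only $T+1$ vertices?

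**Related literature.** A recent overview of bounding methods is given in [16].

*Two-stage programs.* Balayage to vertices goes back to the Edmundson–Madansky inequality [14]. Its versions for polytopes [2, 8] need only $T+1$ evaluations on a simplex in $\mathbb R^T$, compared with $2^T$ on a box.

*Multistage programs.* Frauendorfer [7] constructs barycentric trees from the conditional distributions, under structural assumptions on the dependence. Kuhn [12] and Kuhn, Parpas, and Rustem [13] derive bounds and policies from nonanticipative, mean-preserving couplings. We use their conditional expectation argument in Proposition 2.4. In robust optimization, vertex scenarios are known to suffice for products of stagewise polytopes [9, 10]. We know of no earlier description of the smallest admissible tree for a general polytope.

*Polyhedral decompositions.* Our cells arise by iterating the chamber construction of Billera and Sturmfels [1]. Forcier, Gaubert, and Leclère [6] use chamber complexes in the decision space to quantize random linear costs exactly. Our cells are also related to cylindrical decompositions [4], from which we take the idea of counting by pairwise elimination. Doubly exponential lower bounds for such decompositions and for quantifier elimination are classical [3, 5, 18]. Those constructions use Boolean combinations of constraints and spend several variables on each squaring of the size.

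**Contribution of this paper.** In section 2 we define a finite set $E(\Xi)\subset\Xi$ of *nested corners*. It depends on $\Xi$ and on the order of the stages, but not on the density.

**THEOREM 1.1.** *Under Assumption A the following hold.*

(i) *There is an admissible upper tree whose leaves correspond one-to-one to the points of $E(\Xi)$.*

(ii) *Every admissible upper tree has all points of $E(\Xi)$ among its scenarios. This remains true if (1.2) is required only for finite piecewise linear convex costs.*

Thus $N(\Xi):=|E(\Xi)|$ is the least number of leaves of an admissible upper tree.

We say that $\Xi$ has *memory $k$ with $r$ inequalities per stage* if it is described by at most $r$ linear inequalities for each $t$, where those of stage $t$ involve only the variables $\xi_s$ with $t-k\le s\le t$. The uniform distribution on such a polytope is a Markov process of order $k$. Let $N_k(T,r)$ be the largest value of $N(\Xi)$ in this class, and let $N_\Delta(T)$ be its largest value over simplices. For $k\ge2$ let $\varphi_k\in(1,2)$ solve

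$$
\varphi^k=\varphi^{k-1}+\dots+\varphi+1 .
$$

So $\varphi_2=1.618\ldots$, $\varphi_3=1.839\ldots$, and $\varphi_k\uparrow2$.

**THEOREM 1.2.** *Let $T\ge3$.*

(i) *For $r\ge2$, $\ N_0(T,r)=2^T$.*

(ii) *For $r\ge3$, $\ 2^{(T-3)(T-4)/2}\le N_1(T,r)\le(r+1)^{T(T+1)/2}$.*

(iii) *For $k\ge2$ and $r\ge k+32$,*
$$
r^{\varphi_k^T/48}\le N_k(T,r)\le r^{5\varphi_k^T}.
$$

(iv) *For $T\ge35$,*
$$
2^{2^{T-35}}\le N_\Delta(T)\le(T+1)^{2^T}.
$$

*Remark.* The lower estimates concern worst-case supports and trees that are valid for all convex costs, with no restriction on the dimension of the decisions. Admissibility is essential, since the $2^T$ corners of a box containing $\Xi$ always carry an upper tree. However, Example 1 shows that rectangles may give the bound $+\infty$ for every dissection.

Section 2 contains the proof of Theorem 1.1, and section 3 that of Theorem 1.2. Two examples follow in section 4. Section 5 treats refinement, and section 6 concludes.

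## 2. Upper trees based on nested corners

Let $\Xi^t$ be the projection of $\Xi$ onto the first $t$ coordinates, with $\Xi^0$ a single point. The map $\pi$ deletes the last coordinate. For $u\in\Xi^{t-1}$ put $I_t(u)=\{y:(u,y)\in\Xi^t\}$.

### 2.1. Cells and corners

For $\xi\in\Xi$ let $C_T(\xi)$ be the smallest face of $\Xi$ containing $\xi$. Going backward, define

$$
C_{t-1}(u)=\bigcap_{y\in I_t(u)}\pi\,C_t(u,y),\qquad u\in\Xi^{t-1}. \tag{2.1}
$$

We call these sets *cells*. The idea is that mass at $\xi$ can be swept only within the face $C_T(\xi)$, and a history must be swept in a way that suits all its continuations.

**LEMMA 2.1.** *For each $t$ the following hold.*

(a) *There are finitely many cells $C_t(u)$, and each is a polytope in $\Xi^t$.*

(b) *The point $u$ lies in the relative interior of $C_t(u)$.*

(c) *If $u'\in C_t(u)$, then $C_t(u')\subseteq C_t(u)$.*

*Proof.* All three statements hold for faces. Suppose they hold at stage $t$. Then (a) at stage $t-1$ is immediate from (2.1).

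Linear maps preserve relative interiors, so $u$ is in the relative interior of each of the finitely many sets in (2.1). It is therefore in the relative interior of their intersection [17, Theorems 6.5 and 6.6].

For (c), let $u'\in C_{t-1}(u)$ and $y\in I_t(u)$. There is a $y'$ with $(u',y')\in C_t(u,y)$, whence
$$
C_{t-1}(u')\subseteq\pi C_t(u',y')\subseteq\pi C_t(u,y).
$$
Now intersect over $y$. □

In particular, $C_t(u)$ is the intersection of all stage-$t$ cells containing $u$. Hence it depends measurably on $u$.

**DEFINITION 2.2.** *A history $u\in\Xi^t$, $t\ge1$, is* rigid *if $\pi$ is injective on $C_t(u)$. A scenario $\xi\in\Xi$ is a* nested corner *if $\xi^1,\dots,\xi^T$ are all rigid. The set of nested corners is $E(\Xi)$.*

The cell of a rigid history is the graph of an affine function. For a given $u$, each such cell contains at most one point $(u,y)$. Therefore $E(\Xi)$ is finite.

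For a box, the stage-$t$ cells are the faces of $\Xi^t$, and the nested corners are the vertices. This proves Theorem 1.2(i).

### 2.2. Nonanticipative balayage

**LEMMA 2.3.** *With every $\xi\in\Xi$ one can associate, measurably, a random point $\bar\xi\in E(\Xi)$ such that*

(a) *the law of $\bar\xi^t$ given $\xi$ depends only on $\xi^t$;*

(b) *$\mathbb E[\bar\xi\mid\xi]=\xi$;*

(c) *$\bar\xi^t\in C_t(\xi^t)$ for all $t$.*

*Proof.* Write $\xi^t=(u,y)$. Suppose that $\bar u=\bar\xi^{t-1}\in C_{t-1}(u)$ has been constructed and has mean $u$. Let $[y^-,y^+]$ be the section of $C_t(u,y)$ over $u$, and put $C^\pm=C_t(u,y^\pm)$. By Lemma 2.1(c), $C^\pm\subseteq C_t(u,y)$.

The histories $(u,y^\pm)$ are rigid. Otherwise the affine hull of $C^\pm$ would contain the direction of the last coordinate. By Lemma 2.1(b), $C^\pm$ would then contain a segment in that direction with midpoint $(u,y^\pm)$. This is impossible, since $y^\pm$ is an endpoint of the section.

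Thus $C^\pm$ is the graph of an affine function $f^\pm$ on $\pi C^\pm$. By (2.1), this domain contains $C_{t-1}(u)$. Choose the sign $+$ with probability $(y-y^-)/(y^+-y^-)$, independently of the earlier choices, and choose $-$ otherwise. If $y^-=y^+$, choose $+$. Set
$$
\bar\xi_t=f^\pm(\bar u).
$$

Then $\bar\xi^t\in C^\pm\subseteq C_t(\xi^t)$. Moreover, $C_t(\bar\xi^t)\subseteq C^\pm$, so $\bar\xi^t$ is rigid. Given the sign, $\bar\xi_t$ has mean $f^\pm(u)=y^\pm$, and hence its overall mean is $y$. The construction has used only $\xi^t$. □

**PROPOSITION 2.4.** *Let $\xi\sim P$, and let $\bar P$ be the tree whose nodes are the histories of $\bar\xi$ with positive probability. Then $\bar P$ is an admissible upper tree.*

*Proof.* Given a policy $\bar x$ on the tree, put $x_t=\mathbb E[\bar x_t(\bar\xi^t)\mid\xi]$. By Lemma 2.3(a), $x_t$ is a function of $\xi^t$. Lemma 2.3(b) and Jensen's inequality give
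$$
Q(x(\xi),\xi)\le\mathbb E[Q(\bar x(\bar\xi),\bar\xi)\mid\xi].
$$
Taking expectations and then the infimum over $\bar x$ proves (1.2). □

### 2.3. Necessity of the nested corners

Nested corners have probability zero under $P$. To show that they are needed, we first pass from almost sure feasibility to feasibility everywhere.

**LEMMA 2.5.** *Let $B$ be a polytope and let $x$ be a policy with $(x(\xi),\xi)\in B$ almost surely. Then there are continuous policies $x^{(j)}$ that converge to $x$ almost surely and satisfy $(x^{(j)}(\xi),\xi)\in B$ for all $\xi\in\Xi$.*

*Proof.* Write $x^t=(x_0,\dots,x_t)$. Let $G_T=\{(x,\xi)\in B:\xi\in\Xi\}$. Let $G_{t-1}$ consist of those $(x^{t-1},u)$, $u\in\Xi^{t-1}$, for which

$$
\text{for every }y\in I_t(u)\text{ there is an }x_t\text{ with }(x^{t-1},x_t,u,y)\in G_t. \tag{2.2}
$$

*Step 1.* We show that $\Xi^t$ is a finite union of polytopes $K$ such that the part of $G_t$ over each $K$ is a polytope, possibly empty. This is clear for $t=T$.

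Let $K_1,\dots,K_p$ be such polytopes for stage $t$. Their defining inequalities have the forms $y\le f(u)$, $y\ge f(u)$ and $g(u)\ge0$, with $f$ and $g$ affine. Dissect $\Xi^{t-1}$ into full-dimensional polytopes $K'$ on whose interiors all the functions $g$ and all differences of the functions $f$ have constant sign, possibly zero.

Over the interior of $K'$, each $K_i$ is either empty or a band $\{f(u)\le y\le f'(u)\}$. By convexity, the part of $\Xi^t$ over $K'$ is the closure of its part over the interior of $K'$. It is therefore the union of the corresponding closed bands, each of which lies in some $K_i$.

Over one band, the projection $G'$ of $G_t$ along $x_t$ is a polytope. Condition (2.2) for all $y$ in that band is equivalent to
$$
(x^{t-1},u,f(u))\in G'\quad\text{and}\quad(x^{t-1},u,f'(u))\in G'.
$$
These are finitely many linear conditions with a bounded solution set, which completes the induction. In particular, every $G_t$ is compact.

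*Step 2.* We have $(x^t(\xi^t),\xi^t)\in G_t$ almost surely for all $t$. Indeed, the law of $\xi^t$ is equivalent to Lebesgue measure on $\Xi^t$. If the statement holds for $t$, Fubini's theorem shows that, for almost every $u$, the requirement in (2.2) is met for a dense set of $y\in I_t(u)$. By compactness it is met for all $y\in I_t(u)$.

*Step 3.* Let $X_t(x^{t-1},\xi^t)=\{x_t:(x^t,\xi^t)\in G_t\}$. This polytope is nonempty whenever $(x^{t-1},\xi^{t-1})\in G_{t-1}$ and $\xi^t\in\Xi^t$.

By Hoffman's lemma [11], the solution set of a linear system with a fixed matrix is Lipschitz in the right-hand side, in the Hausdorff distance, wherever it is nonempty. By Step 1, the domain of $X_t$ is thus a finite union of closed sets on each of which $X_t$ is continuous. Hence $X_t$ is continuous on its domain.

Choose continuous functions $\tilde x_t^{(j)}$ on $\Xi^t$ converging almost surely to $x_t$. Set $x_0^{(j)}=x_0$. Recursively, let $x_t^{(j)}(\xi^t)$ be the Euclidean projection of $\tilde x_t^{(j)}(\xi^t)$ onto $X_t(x_0^{(j)},\dots,x_{t-1}^{(j)},\xi^t)$.

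The projection is jointly continuous in the point and in the compact convex set. So these policies are continuous and feasible everywhere. By Step 2 and induction on $t$, they converge to $x$ almost surely. □

*Proof of Theorem 1.1.* Let $\bar P$ be an admissible upper tree, and let $z_\nu$ be the history of its node $\nu$. We use a decision vector $x_t$ with one coordinate for each node of stage $t$. For a leaf $\ell$, let $e_\ell$ be the indicator vector of the nodes on the path to $\ell$. Put
$$
B=\operatorname{conv}\{(e_\ell,z_\ell):\ell\text{ a leaf}\},
$$
and let $Q$ be the $\ell_1$-distance to $B$. Then $v(\bar P)=0$, and so $v(P)=0$.

Truncating decisions to $[0,1]$ does not increase $Q$. The truncated policies form a weakly compact subset of $L^2(P)$, and the objective is convex and norm continuous. The infimum is therefore attained, by a policy that lies in $B$ almost surely.

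Lemma 2.5 now gives nonnegative weights $w_\nu(\xi^t)$ for the nodes $\nu$ of stage $t$ such that, for all $\xi\in\Xi$,
$$
w_{\rm root}=1,\qquad w_\nu(\xi^t)=\sum_{\nu'\text{ child of }\nu}w_{\nu'}(\xi^{t+1}),\qquad \sum_\ell w_\ell(\xi)z_\ell=\xi .
$$
We claim that

$$
w_\nu(u)>0\quad\Longrightarrow\quad z_\nu\in C_t(u). \tag{2.3}
$$

For $t=T$ this holds because $C_T(\xi)$ is a face and all $z_\ell$ lie in $\Xi$. Suppose it holds for $t$, and let $w_\nu(u)>0$ at stage $t-1$. For each $y\in I_t(u)$ some child $\nu'$ has $w_{\nu'}(u,y)>0$. Hence $z_\nu=\pi z_{\nu'}\in\pi C_t(u,y)$, and (2.3) follows from (2.1).

Let $\xi$ be a nested corner, and choose a leaf with $w_\ell(\xi)>0$. All its ancestors have positive weight, so $z_\ell^t\in C_t(\xi^t)$ for every $t$. If $z_\ell^{t-1}=\xi^{t-1}$, rigidity gives $z_\ell^t=\xi^t$. Thus $z_\ell=\xi$, which proves (ii).

The tree of Proposition 2.4 has distinct scenarios, all in $E(\Xi)$. By (ii) it contains all of $E(\Xi)$, which proves (i). □

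*Remark* (risk aversion). For $0\le\alpha<1$, minimizing the average value-at-risk of $Q$ is problem (1.1) with the convex cost $q+[Q-q]_+/(1-\alpha)$ and an additional decision $q$ at time $0$. Upper trees therefore bound these problems as well.

For the worst-case objective $\sup_{\xi\in\Xi}Q$, the tree on $E(\Xi)$ is exact. One inequality follows by restricting a policy to $E(\Xi)$, and the other by averaging as in Proposition 2.4.

## 3. Bounding the number of scenarios

For fixed $k\ge1$ define
$$
F_0=1,\qquad F_j=\sum_{i=1}^{\min(k,j)}F_{j-i}\quad(j\ge1).
$$
Then $F_j=2^{j-1}$ for $1\le j\le k$. For $k\ge2$, induction gives

$$
\varphi_k^{\,j-1}\le F_j\le\varphi_k^{\,j}\qquad(j\ge0). \tag{3.1}
$$

### 3.1. Upper estimates based on elimination

Let $\mathcal H_T$ be the list of affine functions in a description of $\Xi$. We form $\mathcal H_{t-1}$ from $\mathcal H_t$ as follows. Keep the members that do not involve $\xi_t$. For each pair of members that do, add a nontrivial linear combination in which $\xi_t$ cancels. Finally, delete constant functions.

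Let $b_t$ be the number of members of $\mathcal H_t$ that involve $\xi_t$.

**LEMMA 3.1.** *We have $N(\Xi)\le b_1\cdots b_T$. In particular, every $b_t$ is at least one.*

*Proof.* The affine hull of each stage-$t$ cell is the common zero set of a sublist of $\mathcal H_t$. This is true for faces. It passes to projections by Gaussian elimination. It passes to the intersection (2.1) because those sets have a common relative interior point, so that the affine hull of their intersection is the intersection of their affine hulls.

If $(u,y)$ is rigid, the sublist describing its cell must contain a function that involves $\xi_t$. This function vanishes at $(u,y)$. For a given $u$, there are thus at most $b_t$ possibilities for $y$. □

Since $|\mathcal H_{t-1}|\le|\mathcal H_t|^2$, a simplex satisfies $N(\Xi)\le(T+1)^{2^T-1}$. This gives the upper estimate in Theorem 1.2(iv).

**LEMMA 3.2.** *If $\Xi$ has memory $k\ge1$ with $r$ inequalities per stage, then*

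$$
b_s+1\le(r+1)\prod_{i=1}^{\min(k,T-s)}(b_{s+i}+1),\qquad 1\le s\le T. \tag{3.2}
$$

*Proof.* Give each original function of stage $t$ the label $t-k$. Give each combination the smaller of the labels of its two parents. A function with label $s$ involves no variable of index less than $s$.

Call a member of $\mathcal H_t$ *current* unless it is an original function of a stage before $t$. Only current members can involve $\xi_t$, and they descend only from original functions of stages $t,\dots,T$. Let $m_t(s)$ count the current members with label at most $s$. Then $b_s\le m_s(s)$.

Each member of $\mathcal H_t$ is either kept or used in fewer than $b_t$ combinations. At most $r$ original functions become current at stage $t-1$. Hence $m_{t-1}(s)\le b_tm_t(s)+r$, and so
$$
\max\{r,m_{t-1}(s)\}\le(b_t+1)\max\{r,m_t(s)\}.
$$

At stage $\tau=\min(s+k,T)$, every current member with label at most $s$ is an original function of stage $\tau$. Thus $m_\tau(s)\le r$. Iterating from $\tau$ down to $s$ proves (3.2). □

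The sums $S_j=F_0+\dots+F_j$ satisfy $S_j=1+\sum_{i=1}^{\min(k,j)}S_{j-i}$. By (3.2) we get $b_s+1\le(r+1)^{S_{T-s}}$, and therefore
$$
N(\Xi)\le(r+1)^{S_0+\dots+S_{T-1}}.
$$
For $k=1$ the exponent is $T(T+1)/2$. For $k\ge2$, by (3.1), it is at most
$$
\frac{\varphi_k^{T+1}}{(\varphi_k-1)^2}\le4.3\,\varphi_k^T .
$$
Since $(r+1)^{4.3}\le r^5$ for $r\ge34$, the upper estimates in Theorem 1.2(ii) and (iii) follow.

### 3.2. Lower estimates based on tight inequalities

Consider the random point $\bar\xi\in E(\Xi)$ of Lemma 2.3. An affine equation is *preserved at* $\xi$ if, given $\xi$, it holds for $\bar\xi$ with probability one. Linear combinations of equations preserved at $\xi$ are preserved at $\xi$. Parts (b) and (a) of Lemma 2.3 give two further rules.

**(R1)** If a linear inequality is valid on $\Xi$ and tight at $\xi$, then the corresponding equation is preserved at $\xi$.

**(R2)** If an equation in the first $t$ coordinates is preserved at $\xi$, then it is preserved at every scenario with the same history $\xi^t$.

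We call $u\in\Xi^t$ *fixed* if $\bar\xi_t=u_t$ with probability one when $\xi^t=u$. By (R2), it suffices to check this on one continuation of $u$.

#### 3.2.1. Memory one

Let $\tau(y)=2\min(y,1-y)$ and
$$
\Xi=\{\xi:\ 0\le\xi_1\le1,\ \ 0\le\xi_t\le\tau(\xi_{t-1})\text{ for }t\ge2\}.
$$
This polytope has memory one with three inequalities per stage. For $t<T$ let $D_t$ be the set of odd multiples of $2^{t-T}$ in $(0,1)$.

Every history $u\in\Xi^t$ with $u_t\in D_t$ is fixed. For $t=T-1$ we have $u_t=1/2$. The continuation $\xi_T=1$ makes both upper inequalities tight, and (R1) applies. For $t<T-1$, continue with $\xi_{t+1}=\tau(u_t)\in D_{t+1}$. This history is fixed by backward induction, and the tight inequality then gives $\bar\xi_t=u_t$.

Now choose any $\xi_t\in D_t\cap[1/4,1/2]$ for $t<T$, and set $\xi_T=0$. This scenario lies in $\Xi$ and satisfies $\bar\xi=\xi$, so it is a nested corner. There are $2^{T-t-3}$ choices when $T-t\ge3$, and one choice otherwise. Multiplying completes the proof of Theorem 1.2(ii).

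#### 3.2.2. Memory $k\ge2$

We shall produce fixed values at stage $t$ as weighted sums of fixed values at the next $k$ stages. If all sums are distinct, the logarithms of the cardinalities satisfy the recursion of $F_j$. The difficulty is to keep all the required continuations inside one convex set. We achieve this by making an inequality tight only along the pattern "low, high, …, high", two occurrences of which cannot overlap.

Fix $n\ge2$ and $\mu\ge2$. For $t\le n-2$ put $k_t=\min(k,n-t)$ and consider the inequality

$$
\xi_t\le g_t(\xi_{t+1},\dots,\xi_{t+k_t}):=-2+a_{t,1}\xi_{t+1}+\sum_{i=2}^{k_t}a_{t,i}(11-\xi_{t+i}). \tag{3.3}
$$

The vector $a_t$ will be close to $(2,3,\dots,3)$.

Let $L=\{0,1,2,3\}$ and $H=\{8,9,10,11\}$. Each $c\in L\cup H$ can be written as $c=-2+2\lambda_c+3(11-\eta_c)$ with $\lambda_c\in L$ and $\eta_c\in H$:

| $c$ | 0 | 1 | 2 | 3 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
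| $\lambda_c$ | 1 | 0 | 2 | 1 | 2 | 1 | 3 | 2 |
| $\eta_c$ | 11 | 10 | 11 | 10 | 9 | 8 | 9 | 8 |

Let $0<\epsilon<1$. For $t\in\{n-1,n\}$ and $c\in L\cup H$, choose a set $A_t(c)$ of $\mu$ numbers within $\epsilon$ of $c$. For $t=n-2,\dots,1$ define
$$
W_t(c)=A_{t+1}(\lambda_c)\times A_{t+2}(\eta_c)\times\prod_{i=3}^{k_t}A_{t+i}(11),\qquad A_t(c)=g_t(W_t(c)).
$$
Here $a_t$ is chosen within $\epsilon$ of $(2,3,\dots,3)$ so that $g_t$ is injective on each $W_t(c)$. This is possible because only finitely many hyperplanes must be avoided. Consequently,

$$
|A_t(c)|=\mu^{F_{n-t}}. \tag{3.4}
$$

By backward induction, $A_t(c)$ lies within $\gamma\epsilon$ of $c$, where $\gamma$ depends only on $n$ and $k$. We require $\gamma\epsilon<1/2$, so that the union $A_t=\bigcup_cA_t(c)$ is disjoint. Elements of $A_t(c)$ are called *low* if $c\in L$ and *high* if $c\in H$.

A nonempty sequence is *critical* if its first entry is low and all its other entries are high. For $t\le n-2$, each $a\in A_t(c)$ has a unique *witness* $\omega\in W_t(c)$ with $g_t(\omega)=a$. Witnesses are critical.

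Consider $g_t$ with the unperturbed coefficients and with arguments in $L\cup H$. A high first argument gives $g_t\ge14$, and a low argument in any other position gives $g_t\ge22$. We may therefore take $\epsilon$ so small that

$$
g_t>12\quad\text{on all noncritical elements of }A_{t+1}\times\dots\times A_{t+k_t}. \tag{3.5}
$$

Let $u\in A_1\times\dots\times A_t$. For $s\le\min(t-1,n-2)$, the *window* of $s$ in $u$ is $(u_{s+1},\dots,u_{\min(t,s+k_s)})$. We call $u$ *good* if, whenever the window of $s$ is critical, it is an initial segment of the witness of $u_s$. Every element of $A_1$ is a good sequence of length one.

**LEMMA 3.3.**

(a) *If $u$ is good of length $t\le n-2$ and $\omega$ is the witness of $u_t$, then $(u,\omega_1,\dots,\omega_j)$ is good for $1\le j\le k_t$.*

(b) *Every good sequence extends to a good sequence of length $n$.*

(c) *Every good sequence of length $n$ satisfies all inequalities (3.3).*

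*Proof.* (a) A window with $s<t$ is either unchanged or contains the low entry $\omega_1$ after its first position. The window of $t$ is an initial segment of $\omega$. A window with $s>t$ begins with a high entry.

(b) Use (a) with $j=1$ to reach length $n-1$, and then append any low element of $A_n$. Every window changed by this last step becomes noncritical.

(c) If the window of $s$ is critical, it is the witness of $u_s$, and (3.3) holds with equality. Otherwise use (3.5) and $u_s<12$. □

*Proof of the lower estimate in Theorem 1.2(iii).* Take $n=T-1$ and $\mu=\lfloor(r-2)/16\rfloor\ge2$. For $t\in\{n-1,n\}$ let $\psi_t(y)=\sum_{a\in A_t}|y-a|$. This function is a maximum of $8\mu+1$ affine functions and has a kink at each point of $A_t$.

Define $\Xi$ by (3.3), by $-1\le\xi_t\le12$ for $t\le n$, and by

$$
\psi_n(\xi_n)\le\xi_T\le M-\psi_{n-1}(\xi_{n-1}). \tag{3.6}
$$

Choose $M$ so large that this interval has positive length on the whole box. The inequalities (3.3) are strict at $\xi_1=\dots=\xi_n=5$, so $\Xi$ has nonempty interior.

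Assign inequality (3.3) to stage $t+k_t$. Then each stage $t\le n$ has at most $k+1$ inequalities, and stage $T$ has $16\mu+2$. Thus $\Xi$ has memory $k$ with $r$ inequalities per stage. By Lemma 3.3, every good sequence is a history of $\Xi$.

We show by backward induction on its length $t$ that every good sequence $u$ is fixed.

If $t\in\{n-1,n\}$, extend $u$ to a good sequence of length $n$. Choose $\xi_T$ at the end of the interval (3.6) determined by $\psi_t$. Since $u_t$ is a kink, two inequalities with different coefficients of $\xi_t$ are tight. By (R1), their difference gives $\bar\xi_t=u_t$.

If $t\le n-2$, append the witness $\omega$ of $u_t$ and continue to a scenario in $\Xi$. Lemma 3.3(a) and the induction hypothesis give $\bar\xi_{t+i}=\omega_i$ for $i\le k_t$. Inequality (3.3) is tight, so (R1) yields
$$
\bar\xi_t=g_t(\omega)=u_t .
$$

In particular, every element of $A_1$ is the first coordinate of a nested corner. By (3.4) and (3.1),
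$$
N(\Xi)\ge\mu^{F_{T-2}}\ge\mu^{\varphi_k^T/8}.
$$
Since $r\le16\mu+17\le\mu^6$, the estimate follows. □

#### 3.2.3. Simplices

The system (3.3) is triangular, with one inequality for each of its leading variables. This allows us to place it in a simplex using a constant number of additional stages.

*Proof of the lower estimate in Theorem 1.2(iv).* Use the sets above with $n=T-33$, $k=n$ and $\mu=2$. The index set
$$
J=\{(t,a):t\in\{n-1,n\},\ a\in A_t\}
$$
has 32 elements. Name the $T$ coordinates, in their order in time,
$$
\zeta,\quad\xi_1,\dots,\xi_n,\quad(\theta_j)_{j\in J}.
$$
Consider the homogeneous inequalities

$$
\sum_{j\in J}\theta_j\le\zeta,\qquad\theta_j\ge0\quad(j\in J), \tag{3.7}
$$

$$
\xi_t\le\sum_{a\in A_t}a\,\theta_{(t,a)}+12\sum_{(t',a)\in J,\ t'\ne t}\theta_{(t',a)}\qquad(t=n-1,n), \tag{3.8}
$$

$$
\xi_t\le-2\zeta+a_{t,1}\xi_{t+1}+\sum_{i=2}^{k_t}a_{t,i}(11\zeta-\xi_{t+i})\qquad(t\le n-2). \tag{3.9}
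$$

There are $T$ of them. Denote their slacks by $\sigma_0,\dots,\sigma_{T-1}$, where $\sigma_0=\zeta-\sum_j\theta_j$. If all slacks vanish, then successively $\theta=0$, $\zeta=0$ and $\xi_n=\dots=\xi_1=0$. The slacks are therefore linear coordinates on $\mathbb R^T$, and
$$
\Xi=\Big\{\sigma\ge0,\ \ \sigma_0+\delta\sum_{i\ge1}\sigma_i\le1\Big\}
$$
is a simplex for every $\delta>0$.

For a good sequence $u$ of length $n$ and $t\in\{n-1,n\}$, consider the point $(1,u,e_{(t,u_t)})$, where $e_j$ is a unit vector in $\mathbb R^J$. It satisfies (3.7)–(3.9) and has $\sigma_0=0$. Choose $\delta$ so small that all these finitely many points belong to $\Xi$.

The vertex $\sigma=(1,0,\dots,0)$ has $\zeta=1$. By (R1), the history $\zeta=1$ is fixed. At the point $(1,u,e_{(t,u_t)})$, the tight inequalities in (3.7) then force $\bar\theta=e_{(t,u_t)}$. Inequality (3.8) for $t$ is also tight, and it forces $\bar\xi_t=u_t$. Thus $(1,u)$ is fixed for every good $u$ of length $n-1$ or $n$.

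For $\zeta=1$, inequality (3.9) is (3.3). The induction step of section 3.2.2 therefore applies and shows that $(1,u)$ is fixed for all good $u$. Hence, for each $a\in A_1$, some nested corner begins with $(1,a)$. By (3.4),
$$
N(\Xi)\ge2^{F_{n-1}}=2^{2^{n-2}}=2^{2^{T-35}}. \qquad\square
$$

## 4. Upper tree construction: Two examples

The first example compares nested corners with vertices and with rectangles.

*Example 1.* Let $P$ be uniform on the triangle with vertices $(0,0)$, $(1,1)$ and $(2,0)$. Consider
$$
\min\{\mathbb E[x_1(\xi_1)]:\ 0\le\xi_2\le x_1(\xi_1)\le\xi_1\le2\}.
$$
The optimal policy is $x_1=\min(\xi_1,2-\xi_1)$, and $v(P)=2/3$.

Ordinary balayage puts mass $1/3$ on each vertex, and the result dominates $P$ in convex order. On this tree, however, $\xi_1$ reveals $\xi_2$. Its value is $1/3$, which is not an upper bound.

Next, cover the triangle by finitely many rectangles and use product weights. Some rectangle contains a point of the edge $\xi_2=\xi_1$ in its interior. Its upper left corner receives positive mass and violates $\xi_2\le\xi_1$. The bound is $+\infty$, however fine the dissection.

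Finally, the stage-one cells are $\{0\}$, $[0,1]$, $\{1\}$, $[1,2]$ and $\{2\}$. The nested corners are
$$
(0,0),\quad(1,0),\quad(1,1),\quad(2,0),
$$
and Lemma 2.3 gives them probabilities $1/6$, $1/3$, $1/3$, $1/6$. The value on this tree is exactly $2/3$.

The polytopes of sections 3.2.2 and 3.2.3 have finely chosen coefficients. The next example shows that doubly exponential growth, at a slower rate, also occurs with small integers. It adapts the device of using one relation twice, familiar from quantifier elimination [3, 5, 18].

*Example 2.* Take variables in $[0,1]$ in the order
$$
p_m,q_m,s_m,\ \dots,\ p_1,q_1,s_1,\ p_0,q_0 .
$$
Consider the affine functions $2q_0-p_0$ and $2q_0-p_0-1$, together with
$$
p_{i-1}-p_i,\quad q_{i-1}-s_i,\quad p_{i-1}-s_i,\quad q_{i-1}-q_i\qquad(1\le i\le m).
$$
For each such function $h$, append a stage $\theta_h$ with $|h|\le\theta_h\le3$. This gives $T=7m+4$ stages and at most $3T$ inequalities, with integer data of absolute value at most 3. By choosing $\theta_h=0$ and using (R1) and (R2), we see that $h=0$ is preserved wherever it holds.

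Put $c_i=2^{2^i}$. We claim that for each integer $0\le a<c_i$, the equation $q_i=(p_i+a)/c_i$ is preserved wherever it holds. This is true for $i=0$.

For $i\ge1$ write $a=a'+c_{i-1}a''$ with integers $0\le a',a''<c_{i-1}$. By (R2) we may choose $s_i$ so that
$$
s_i=(p_i+a')/c_{i-1},\qquad q_i=(s_i+a'')/c_{i-1}.
$$
The continuation $(p_{i-1},q_{i-1})=(p_i,s_i)$ and the induction hypothesis show that the first equation is preserved. The continuation $(s_i,q_i)$ does the same for the second. By (R2) both are preserved at the same scenario, and combining them proves the claim.

The equation $p_m=0$ is preserved by (R1). Hence each pair $(0,a/c_m)$ with $0\le a<c_m$ begins a nested corner, and $N(\Xi)\ge2^{2^{(T-4)/7}}$.

## 5. Convergence of the upper bounds under refinement

For $h>0$, replace $C_T(\xi)$ by its intersection with the smallest face of the cubical grid of mesh $h$ that contains $\xi$. The three properties of Lemma 2.1 still hold at stage $T$, and hence at all stages. Lemma 2.3 and Proposition 2.4 use only these properties and (2.1). With nested corners defined by the new cells, they yield an admissible upper tree $\bar P_h$ and a coupling with $\|\bar\xi-\xi\|_\infty\le h$. On a box one recovers the product weights of [15] for this grid.

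**PROPOSITION 5.1.** *Let Assumption A hold, and let $Q=Q_0+\mathbb I_B$, where $Q_0$ is finite and jointly convex and $B$ is a polytope. If $v(P)<\infty$, then every admissible upper tree has a finite value, and*
$$
\lim_{h\to0}v(\bar P_h)=v(P).
$$

*Proof.* Let $\epsilon>0$. The function $Q_0$ is continuous and bounded on $B$. By Lemma 2.5 and dominated convergence, there is a continuous policy $x$, feasible on all of $\Xi$, whose cost $f(\xi)=Q_0(x(\xi),\xi)$ satisfies $\mathbb E_Pf\le v(P)+\epsilon$.

The restriction of $x$ to any admissible tree is feasible, which proves the first assertion. Since $f$ is uniformly continuous on $\Xi$,
$$
v(P)\le v(\bar P_h)\le\mathbb Ef(\bar\xi)\le v(P)+2\epsilon
$$
for all sufficiently small $h$. □

## 6. Conclusions

For a real-valued process with a positive density on a polytope, nested corners take over the role that vertices play in the Edmundson–Madansky bound. They carry an upper tree for all convex costs, and no such tree inside the support can omit any of them.

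Their worst-case number is governed by the memory of the support. It is exponential in $T$ without memory and exponential in $T^2$ with memory one. From memory two on, with sufficiently many inequalities per stage, it is doubly exponential, and the $k$-bonacci constant is the exact inner base. For simplices the inner base is 2, the largest that the elimination estimate allows for any polytope with polynomially many facets. Few vertices therefore do not imply a small tree once nonanticipativity is imposed.
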